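# Confidence bands in errors-in-variables regression when the curve is known to be smooth in only one place

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence bands for a regression curve with a mismeasured covariate usually control bias by assuming that the curve is smooth everywhere. We show that smoothness in one place, whose location is unknown, is enough. We take the measurement error distribution to be known, the regression error to be independent of the covariate with an unknown distribution satisfying moment conditions, the curve to be bounded, and the design density to be bounded, and locally bounded away from zero. For ordinary smooth errors of order $\beta\ge\frac12$, we assume smoothness $r$ on some interval of fixed length and no smoothness elsewhere. Our bands cover all but a prescribed proportion of points, with guaranteed probability. At curves of smoothness $s\ne\beta+\frac12$ their width is of order $n^{-s/(2s+2\beta+1)}+n^{-2r_0/(4r_0+4\beta+1)}$, where $r_0=\min(r,\beta+\frac14)$. For supersmooth errors of order $\gamma$, and Hölder continuous curves with smoothness $r$ at a single point, we obtain a simultaneous band whose width is of order $\{\log\log n/(\log n)^{1/\gamma}\}^s$ at each point of smoothness $s\le r$. For errors of exactly these orders, the first rate is optimal if $r\ge\frac14$, and the second is optimal if $s$ exceeds twice the Hölder exponent.

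**Key words:** Adaptation, average coverage, bias, deconvolution, honest confidence set, measurement error, minimax rate, moment matching, nonparametric regression, simultaneous confidence band.

**Short title:** Confidence bands under local smoothness

## 1 Introduction

A confidence band for a regression curve has to account for bias. This is especially hard when the covariate is measured with error, because the error hides the fine structure of the curve. Delaigle et al. (2015) developed pointwise bootstrap bands for this setting, leaving the distribution of the regression error unspecified. They chose bandwidths to reduce an estimate of integrated coverage error, and suggested that measurement error makes that choice easier. Kato and Sasaki (2019) obtained simultaneous bands for ordinary smooth errors, and Guha Niyogi and Dey (2026) treated Gaussian errors. In all this work, validity depends on the curve being smooth throughout the region of interest, and on bandwidths of an order suited to that smoothness.

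General theory suggests that such dependence is hard to avoid. In error-free problems, a band valid over a Hölder class cannot be narrower, by an order of magnitude, at smoother curves (Low, 1997). Adaptive bands therefore rely on conditions such as self-similarity, which bound the roughness of the curve from below; see Giné and Nickl (2010), Hoffmann and Nickl (2011) and, for an ill-posed problem, Chen et al. (2025). Alternatively one can ask for coverage at most points, as in Wahba (1983), Hall and Horowitz (2013) and Cai et al. (2014). In error-free regression with known variance, $L^2$ confidence sets need no smoothness assumption at all. However, their radius is at least of order $n^{-1/4}$, so that they adapt only to smoothness at most $\frac12$ (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006).

We show that the errors-in-variables problem allows much more. Oscillations that disappear from the conditional mean of the response remain visible in its higher moments. The only thing that can imitate them is regression noise, and that noise has the same distribution at every location. Hence one smooth piece of the curve calibrates the bias everywhere else.

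We make three contributions, under the conditions in Appendix A. (1) For ordinary smooth errors of order $\beta\geq\frac12$, we construct bands that cover most points and require smoothness only on one unknown interval. If that smoothness is at least $\beta+\frac14$, or if instead the regression variance is known, they attain the minimax rate of estimation for every smoothness $s<\beta+\frac12$; see Theorem 4.1. (2) We determine the optimal width for each assumed smoothness $r\ge\frac14$. For $r\le\beta+\frac14$, the optimal width at curves of smoothness $s\ge r$ is the same whether smoothness $r$ is assumed on one unknown interval or on the whole line; see Theorem 4.2. (3) For supersmooth errors and Hölder continuous curves, we show that one smooth point suffices for simultaneous, locally adaptive bands, whatever the shape of the regression error distribution, provided it has an exponential moment; see Theorems 4.3 and 4.4. Our results concern validity and rates. The constants are conservative, and we do not address computation.

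## 2 Model and outline of methodology

### 2.1 Model and notions of smoothness

The data are independent copies $(W_1,Y_1),\ldots,(W_n,Y_n)$ of
$$W=X+U,\qquad Y=g(X)+V, \tag{2.1}$$
where $X$, $U$ and $V$ are independent and $E(V)=0$. The distribution $F_U$ of $U$ is known, with characteristic function $\phi_U$. The triple $\theta=(g,f_X,F_V)$, comprising the curve, the density of $X$ and the distribution of $V$, is unknown. Put $\sigma^2=E(V^2)$. We construct bands on $\mathcal I=[-1,1]$, and call a band honest if its coverage guarantee holds for every $\theta$ in the model. Throughout, $B\ge40$ is a known constant that bounds $|g|$, $f_X$, $\sigma$ and, on $[-2,2]$, $1/f_X$.

We write $g\in\mathcal C^s(L)$ on an interval if, there, $g$ and its first $k=\lceil s\rceil-1$ derivatives are bounded by $L$, and $g^{(k)}$ is Hölder continuous with exponent $s-k$ and constant $L$. We say that $g$ is *smooth of order $s$ at $x$*, with constant $L$, if
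$$|g(z)-P(z)|\le L|z-x|^s\quad\text{for all } z,$$
where $P$ is a polynomial of degree less than $s$ whose coefficients, in powers of $z-x$, are bounded by $L$. Since $g$ is bounded, this is a local property.

Let $\mathcal F\psi(t)=\int e^{itx}\psi(x)\,dx$, and define $\psi^U(w)=(2\pi)^{-1}\int e^{-itw}\mathcal F\psi(t)/\phi_U(-t)\,dt$ whenever the integrand is integrable. As for the deconvolution kernels of Stefanski and Carroll (1990) and Fan and Truong (1993),
$$E\{Y^l\psi^U(W)\}=E\{Y^l\psi(X)\}. \tag{2.2}$$

### 2.2 Estimating the error of a fitted curve

Existing bands locate the curve through (2.2) with $l=0,1$. These moments barely change when a rapid oscillation is added to $g$, however large its amplitude. Second moments behave differently. For a weight function $w$ and a candidate curve $q$,
$$E[\{Y-q(X)\}^2w(X)]=E[\{g(X)-q(X)\}^2w(X)]+\sigma^2E\{w(X)\}. \tag{2.3}$$
By (2.2), the left-hand side can be estimated without bias, with an accuracy that depends on the smoothness of $q$ and $w$ but not on that of $g$. Therefore any lower bound on $\sigma^2$ gives an upper bound on the error of $q$, including the error at frequencies that cannot be recovered. Criteria of this type were used by Butucea and Taupin (2008) to fit parametric curves. Here their minimum value will determine the width of the band.

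### 2.3 Confidence bands for ordinary smooth errors

Suppose $|\phi_U(t)|\ge c\,(1+|t|)^{-\beta}$. Given a centre $x_0$ and a scale $b$, put $u=(x-x_0)/b$. We call $\{|u|\le1\}$ a *cell* and $\{|u|\le\pi\}$ its *window*. Divide $\mathcal I$ into cells, where $1/b\ge4$ is an integer that may increase with $n$.

Fix a cell, and regard $g$ and $f_X$ as functions of $u$. If $a$ is a smooth function of $u$ supported in $(-\pi,\pi)$, write $a^U$ for $\psi^U$ with $\psi(x)=b^{-1}a\{(x-x_0)/b\}$, and put $\hat m_l(a)=n^{-1}\sum_iY_i^l\,a^U(W_i)$. Let $\chi$ be infinitely differentiable and supported in $(-2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

Let $e_k$, $k\in\mathbb Z$, be the real orthonormal trigonometric basis of $L^2[-\pi,\pi]$, where $e_k$ has frequency $|k|$. Put $\Lambda_0=\{|k|\le1\}$ and $\Lambda_j=\{2^{j-1}<|k|\le2^j\}$ for $j\geq1$. For $q=\sum_kq_ke_k$, let $\|q\|_{(j)}^2=\sum_{k\in\Lambda_j}q_k^2$, and define
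$$\|q\|_*=\sum_{j\ge0}2^{j(\beta+1/2)}\|q\|_{(j)},\qquad \mathrm{pen}(q)=\epsilon\,(1+\|q\|_*),\qquad \epsilon=(nb^{2\beta+1})^{-1/2}.$$
Let $\mathcal Q_m$ be the set of trigonometric polynomials of degree at most $m$ that are bounded by $2B$. For $v\in[0,B^2]$, put
$$\hat M(q,v)=\hat m_2(\chi^2)-2\hat m_1(\chi^2q)+\hat m_0(\chi^2q^2)-v\,\hat m_0(\chi^2).$$
By (2.3), $E\{\hat M(q,v)\}=D(q)+(\sigma^2-v)\mu$, where
$$D(q)=\int\chi^2f_X\,(g-q)^2\,du,\qquad \mu=\int\chi^2f_X\,du\in[2/B,\,4B].$$
For a constant $\lambda$, define
$$\hat S(v)=\min_{q\in\mathcal Q_m}\{\hat M(q,v)+2\lambda\,\mathrm{pen}(q)\}. \tag{2.4}$$
The minimiser $\hat q$ does not depend on $v$.

Take $m=n$, and let $\hat v$ be the lower confidence bound for $\sigma^2$ constructed in Section 3.1, or $\sigma^2$ itself if that is known. Given $\xi\in(0,1)$, our band on the cell is
$$\hat g(x)\pm\hat t,\qquad\text{where}\quad \hat g(x)=\hat q(u),\quad \hat t^{\,2}=\frac{B}{2\xi}\max\{\hat S(\hat v),0\}. \tag{2.5}$$
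It will cover all but a proportion $\xi$ of the points in the cell. Some exceptional set has to be allowed, because the model permits $g$ to be changed on a null set.

### 2.4 Simultaneous confidence bands

For supersmooth errors we use moments of all orders. Let $\Theta$ be the set of triples satisfying Conditions A and (S2)–(S4). Write $F_\theta$ for the distribution of $(W,Y)$ and $\hat F$ for its empirical version. With $w_k=12\cdot2^k(2k)!\,B^{2k}$, define a distance by
$$\Delta^2(F,F')=\sum_{k\ge0}\frac1{w_k}\int\Big|\int y^ke^{itw}\,d(F-F')(w,y)\Big|^2\frac{dt}{\pi(1+t^2)}.$$
The band $\mathrm{CB}_\alpha(x)$ is the smallest closed interval containing
$$\{\tilde g(x):\ \tilde\theta=(\tilde g,\tilde f_X,\tilde F_V)\in\Theta,\ \ \Delta(\hat F,F_{\tilde\theta})<(\alpha n)^{-1/2}\}, \tag{2.6}$$
or $\{0\}$ if this set is empty. No bandwidth is involved. Inverting a goodness-of-fit test in this way is a classical device (see e.g. Stark, 1992); the issue is how wide the result is. Our analysis draws on the use of higher moments for identification (Schennach and Hu, 2013) and for estimating the endpoint of a contaminated distribution (Meister, 2006).

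## 3 Details of methodology

### 3.1 Bounding the variance of $V$ from below

Delaigle and Hall (2011) and Delaigle et al. (2015) estimate $\sigma^2$ for globally smooth curves. We need a lower bound that is valid when $g\in\mathcal C^r(B)$ only on an unknown subinterval of $\mathcal I$ of length $\ell$. Put
$$r_0=\min(r,\beta+\tfrac14),\qquad m=\lceil n^{2/(4r_0+4\beta+1)}\rceil,\qquad \delta^2=n^{-4r_0/(4r_0+4\beta+1)}.$$
Define *pilot windows* to be the windows with scale $b_0=\ell/10$, centred at multiples of $b_0$, that are contained in $\mathcal I$. At least one of them lies inside the smooth interval.

In each pilot window, compute $\hat S(v)$ and its minimiser $\tilde q$ from (2.4), using this value of $m$ and the first $\lfloor n/2\rfloor$ observations. For each remaining observation, form the vector $\eta_i$ with components
$$\eta_{ik}=Y_i\,(\chi e_k)^U(W_i)-(\chi\tilde qe_k)^U(W_i),\qquad|k|\le2m.$$
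Let $\hat Q$ be the average of $\eta_i^{\mathrm T}\eta_{i'}$ over pairs $i\ne i'$. This is a deconvolution version of the risk estimator of Robins and van der Vaart (2006); see Aronow and Lopatto (2026) for error-free regression with a rough design.

Call $v\in[0,B^2]$ *admissible* if, in at least one pilot window, both
$$\hat S(v)\le\lambda_1n^{-2r_0/(2r_0+2\beta+1)}\quad\text{and}\quad \hat S(v)\le\lambda_2\{\max(\hat Q,0)+\delta^2\}+3\lambda\,\mathrm{pen}(\tilde q). \tag{3.1}$$
We take $\hat v$ to be the smallest admissible value, or zero if there is none.

### 3.2 Choice of constants

The constants $\lambda,\lambda_1,\lambda_2$ are fixed in Appendix B. They depend only on $\alpha$, $B$, $r$, $\ell$, $\chi$ and $F_U$, where $1-\alpha$ is the confidence level. In particular, they do not depend on the smoothness of $g$ in the cell of interest.

## 4 Theoretical properties

### 4.1 Ordinary smooth errors

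Define
$$\rho_n(s)=n^{-s/(2s+2\beta+1)}+n^{-2r_0/(4r_0+4\beta+1)}. \tag{4.1}$$
The first term is the minimax rate for estimating $g$ when $s$ is known (Fan and Truong, 1993). The second is the rate for goodness-of-fit testing in deconvolution (Butucea, 2007), and equals $n^{-1/4}$ when $r\ge\beta+\frac14$.

**Theorem 4.1.** *Assume Conditions A, (O1) and (O2), and that $n\ge4$ and $nb^{2\beta+1}\ge1$. For every $\theta$ and every cell $\mathcal J$, the following hold on an event of probability at least $1-\alpha$.*

*(i) We have $(2b)^{-1}\int_{\mathcal J}(\hat g-g)^2\,dx\le\xi\,\hat t^{\,2}$. In particular, the band (2.5) contains $g(x)$ at all but a proportion $\xi$ of the points of $\mathcal J$.*

*(ii) Let $s\ne\beta+\frac12$. Suppose that $g\in\mathcal C^s(L)$ on $[-2,2]$ or, if $s\le r_0$, just on the window of $\mathcal J$. Then for $n\ge n_0$,*
$$\hat t\le C\{\rho_n(s)+(nb^{2\beta+1})^{-1/4}\},$$
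*where $C$ and $n_0$ do not depend on $\theta$, $b$ or $\mathcal J$. For $s=\beta+\frac12$ the same holds with the first term of (4.1) multiplied by $(\log n)^{1/2}$.*

*If $\sigma^2$ is known and $\hat v=\sigma^2$, then (O2) can be dropped, $r_0$ is replaced by $\beta+\frac14$, and smoothness on the window suffices in (ii) for every $s$.*

For fixed $b$, the width is therefore of the minimax order whenever
$$0<s\le r_0\,\frac{4\beta+2}{4\beta+1}\quad\text{and}\quad s<\beta+\tfrac12.$$
For example, take Laplace errors, so that $\beta=2$, and suppose that $g$ has two bounded derivatives on some interval. The band is honest however rough $g$ is elsewhere, and it adapts to every $s\le20/9$. For $s\le2$, the rate is unchanged if the cells shrink like $n^{-1/45}$. By (i), the pointwise coverage probability, averaged over any one cell, is at least $(1-\alpha)(1-\xi)$.

**Theorem 4.2.** *Assume Conditions A, (O2) and (O3), with $r\ge\frac14$. Fix $s>0$, $\alpha,\xi\le\frac1{10}$, $b$ and a cell $\mathcal J$. There exists $c>0$ such that, for all large $n$, no band has both of the following properties:*

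*(a) for every $\theta$ in the model, with probability at least $1-\alpha$, it contains $g(x)$ at all but a proportion $\xi$ of the points of $\mathcal J$;*

*(b) for every $\theta$ in the model with $g\in\mathcal C^s(B)$ on the line, with probability at least $1-\alpha$, its average width on $\mathcal J$ is at most $c\,\rho_n(s)$.*

*The conclusion also holds in the following cases:*

*(i) the model is restricted to curves in $\mathcal C^r(B)$ on the whole line, provided $r\le\min(s,\beta+\frac14)$;*

*(ii) $V$ is known to be standard normal, (O2) is dropped, and $r_0$ is replaced by $\beta+\frac14$;*

*(iii) $F_V$ is unknown, (O2) is dropped, and $\rho_n(s)$ is replaced by $1$.*

Thus, for fixed $b$ and $s\ne\beta+\frac12$, Theorem 4.1 is sharp. We do not claim that its dependence on $b$ is optimal. Parts (i) and (iii) identify the role of smoothness. With no smoothness assumption, honest bands cannot shrink at all. With smoothness on one unknown interval, they shrink as fast as if it had been assumed everywhere.

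**Remark 1.** The proof of Theorem 4.1 uses independence of $V$ and $X$ only through $E(V\mid X)=0$, $E(V^2\mid X)=\sigma^2$ and boundedness of $E(V^8\mid X)$. It also applies when $Y$, given $X$, is Poisson with mean $g(X)$. There we replace $v\,\hat m_0(\chi^2)$ by $\hat m_1(\chi^2)$, so that $E(\hat M)=D(q)$, and the known-variance conclusions hold. The method does not apply to binary responses, for which $Y^2=Y$.

### 4.2 Supersmooth errors

Now assume that $|\phi_U(t)|\ge c\exp(-C|t|^\gamma)$, that $g$ is Hölder continuous with some exponent $\kappa>0$, and that $g$ is smooth of order $r$ at one unknown point. Put
$$h_n=\log\log n/(\log n)^{1/\gamma}.$$

**Theorem 4.3.** *Assume Conditions A and (S1)–(S4). For every $n$ and $\theta\in\Theta$, the following hold on an event of probability at least $1-\alpha$.*

*(i) We have $g(x)\in\mathrm{CB}_\alpha(x)$ for all $x\in\mathcal I$.*

*(ii) For every $s\le r$ and every $x\in\mathcal I$ at which $g$ is smooth of order $s$ with constant $L$, the width of $\mathrm{CB}_\alpha(x)$ is at most $Ch_n^s$ for $n\ge n_0$. Here $C$ and $n_0$ do not depend on $\theta$ or $x$.*

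Unlike a self-similar class, $\Theta$ is not defined by any lower bound on roughness. It admits polynomials on $\mathcal I$, as well as the spiked curves used to show that adaptation fails in error-free problems.

**Theorem 4.4.** *Assume (S5) and $\alpha<\frac12$. Consider any interval that contains $g(0)$ with probability at least $1-\alpha$ for all $\theta\in\Theta$. In each of the following cases there exist $c>0$ and $\theta=\theta_n$ under which the stated bound holds with probability at least $1-2\alpha-o(1)$.*

*(i) If $2\kappa<s\le r$, the width is at least $c\,h_n^s$, although $g$ is smooth of order $s$ at $0$ with constant $1$.*

*(ii) The width is at least $c\,(\log n)^{-r/\gamma}$, although $g\equiv0$.*

*(iii) If coverage is required without (S4), the width is at least $c\,(\log n)^{-\kappa/\gamma}$, although $g\equiv0$.*

Part (i) shows that the rate in Theorem 4.3 is exact for $2\kappa<s\le r$, including its iterated logarithm. Part (ii) shows that the restriction $s\le r$ is needed, and part (iii) that the smooth point cannot be dispensed with.

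## A Conditions

The first condition is imposed throughout. It involves no smoothness of $g$ or $f_X$.

**Condition A**

- (A1) $g$ is measurable and $|g|\le B$.
- (A2) $f_X\le B$ on the line, and $f_X\ge1/B$ on $[-2,2]$.
- (A3) $E(V)=0$ and $E(V^8)\le B^8$.

In the ordinary smooth case, $\beta\ge\frac12$, $r>0$ and $0<\ell\le\frac12$ are known.

**Condition O**

- (O1) $|\phi_U(t)|\ge c\,(1+|t|)^{-\beta}$ for all $t$.
- (O2) $g\in\mathcal C^r(B)$ on some subinterval of $\mathcal I$ of length $\ell$.
- (O3) $\phi_U$ is continuously differentiable, and $|\phi_U(t)|+|\phi_U'(t)|\le C(1+|t|)^{-\beta}$.

In the supersmooth case, $\gamma>0$, $r>0$ and $0<\kappa\le\min(r,1)$ are known.

**Condition S**

- (S1) $|\phi_U(t)|\ge c\exp(-C|t|^\gamma)$ for all $t$.
- (S2) $E\exp(|V|/B)\le2$.
- (S3) $|g(x)-g(z)|\le B|x-z|^\kappa$ for $x,z\in[-2,2]$.
- (S4) $g$ is smooth of order $r$, with constant $B$, at some point of $\mathcal I$.
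- (S5) $\phi_U$ is continuously differentiable, and $|\phi_U(t)|+|\phi_U'(t)|\le C\exp(-c|t|^\gamma)$.

Conditions (O3) and (S5) are used only for lower bounds. Laplace errors satisfy (O1) and (O3) with $\beta=2$, and normal errors satisfy (S1) and (S5) with $\gamma=2$.

## B Proofs of upper bounds

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $b$, $\theta$ or location.

### B.1 Three lemmas

We use the de la Vallée Poussin operator $\mathcal V_m$ (DeVore and Lorentz, 1993). It multiplies Fourier coefficients by numbers in $[0,1]$, which equal $1$ for $|k|\le m$ and $0$ for $|k|\ge2m$, and it satisfies $\|\mathcal V_mq\|_\infty\le3\|q\|_\infty$. For periodic $q\in\mathcal C^s(L)$, Jackson's theorem gives $\|q-\mathcal V_mq\|_\infty\le CLm^{-s}$, and hence $\|q\|_{(j)}\le CL2^{-js}$.

**Lemma B.1.** *Assume Conditions A and (O1), $nb\ge c\log n$ and $m\le3n$. Given $\alpha'>0$, for all sufficiently large constants $\lambda$, with probability at least $1-\alpha'$,*
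$$D(\hat q)+\lambda\,\mathrm{pen}(\hat q)\le\hat S(v)-(\sigma^2-v)\mu\le\min_{q\in\mathcal Q_m}\{D(q)+3\lambda\,\mathrm{pen}(q)\} \tag{B.1}$$
*for all $v\in[0,B^2]$.*

*Proof.* Let $q$ be a trigonometric polynomial of degree at most $N$, where $N\geq1$, and let $a=\chi q$ or $\chi^2q$. Leibniz's rule and interpolation between integer orders give the Sobolev bound $\|a\|_{H^\beta}\le CN^\beta\|q\|_2$. By (O1) and Parseval's identity, $\|a^U\|_2\le Cb^{-\beta-1/2}\|a\|_{H^\beta}$. The density of $W$ is at most $B$, and $E(Y^8\mid X,U)\le C$. Therefore
$$E\{Y^{2l}a^U(W)^2\}\le Cb^{-2\beta-1}N^{2\beta}\|q\|_2^2,\qquad0\le l\le4. \tag{B.2}$$
Bounding the Fourier integral directly, we also have $\|(\chi^2e_k)^U\|_\infty\le Cb^{-\beta-1}(1+|k|)^\beta$.

Fix $l\le2$ and $j$. Let $\zeta_i$ be the vector with components $b^{\beta+1/2}2^{-j\beta}Y_i^l(\chi^2e_k)^U(W_i)$, for $k\in\Lambda_j$. By (B.2), its covariance matrix $\Sigma$ has operator norm at most $C$. Moreover $|\zeta_i|^2\le Cb^{-1}2^jY_i^{2l}$, so that (B.2) gives $E|\zeta_i|^4\le Cb^{-1}2^{2j}$. Put
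$$T_{jl}=2^{-j}\Big|n^{-1/2}\sum_i(\zeta_i-E\zeta_i)\Big|^2.$$
Then $E(T_{jl})\le C$, and
$$\mathrm{var}(T_{jl})\le2^{-2j}\{2\,\mathrm{tr}(\Sigma^2)+n^{-1}E|\zeta_1-E\zeta_1|^4\}\le C\{2^{-j}+(nb)^{-1}\}.$$
The sum of these variances over $l\le2$ and $2^j\le12n$ is bounded. Hence the maximum $T^*$ of the corresponding $T_{jl}$ has bounded expectation. By the Cauchy–Schwarz inequality in each block, for every $q$ of degree at most $6n$,
$$|\hat m_l(\chi^2q)-E\hat m_l(\chi^2q)|\le(T^*)^{1/2}\epsilon\,\|q\|_*.$$

Next we bound $\|q^2\|_*$. For $j\ge3$, the function $(\mathcal V_{2^{j-3}}q)^2$ has no frequency in $\Lambda_j$. Hence
$$\|q^2\|_{(j)}\le4\|q\|_\infty\|q-\mathcal V_{2^{j-3}}q\|_2\le4\|q\|_\infty\sum_{i>j-3}\|q\|_{(i)}.$$
For $j<3$ we use $\|q^2\|_2\le\|q\|_\infty\|q\|_*$. Summing over $j$ gives $\|q^2\|_*\le C\|q\|_\infty\|q\|_*$. It follows that, for all $q\in\mathcal Q_m$ and $v\in[0,B^2]$,
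$$|\hat M(q,v)-D(q)-(\sigma^2-v)\mu|\le C(T^*)^{1/2}\,\mathrm{pen}(q).$$
By Markov's inequality, $C(T^*)^{1/2}\le\lambda$ with probability at least $1-\alpha'$ if $\lambda$ is large. On that event, (B.1) follows from (2.4). ∎

**Lemma B.2.** *Assume Condition A, and that $g\in\mathcal C^s(L)$ on the window. Put $h=n^{-1/(2s+2\beta+1)}$, and let $m\ge2\lceil1/h\rceil$. For large $n$, the minimum in (B.1) is at most $C(h^{2s}+\epsilon)$. If $s=\beta+\frac12$, the term $h^{2s}$ is replaced by $h^{2s}\log n$.*

*Proof.* By Taylor's theorem, $g(x_0+bu)=P(u)+b^sR(u)$, where $P$ is a polynomial with bounded coefficients and $R\in\mathcal C^s(C)$ on $[-\pi,\pi]$. Let $\chi_1$ be infinitely differentiable and supported in $(-\pi,\pi)$, with $0\le\chi_1\le1$ and $\chi_1=1$ on $[-2,2]$. Take
$$q=\mathcal V_{\lceil1/h\rceil}(\chi_1P)+b^s\,\mathcal V_{\lceil b/h\rceil}(\chi_1R).$$
Then $\|q-\chi_1g\|_\infty\le Ch^s$. Hence $q\in\mathcal Q_m$ for large $n$, and $D(q)\le Ch^{2s}$. Also,
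$$\|q\|_*\le C+Cb^s\sum_{2^j\le4\lceil b/h\rceil}2^{j(\beta+1/2-s)}.$$
If $s>\beta+\frac12$, this is bounded. If $s<\beta+\frac12$, it is at most $C+Cb^{\beta+1/2}h^{s-\beta-1/2}$. If $s=\beta+\frac12$, it is at most $C+Cb^{\beta+1/2}\log n$. The lemma follows on multiplying by $\epsilon=b^{-\beta-1/2}h^{s+\beta+1/2}$. ∎

**Lemma B.3.** *Under Conditions A, (O1) and (O2), the constants $\lambda,\lambda_1,\lambda_2$ can be chosen so that, with probability at least $1-\alpha/2$,*
$$0\le\sigma^2-\hat v\le Cn^{-2r_0/(2r_0+2\beta+1)}. \tag{B.3}$$
*On the same event, if $s>r_0$ and $g\in\mathcal C^s(L)$ on $[-2,2]$, then $\sigma^2-\hat v\le C\rho_n(s)^2$ for large $n$, with the modification in Theorem 4.1 when $s=\beta+\frac12$.*

*Proof.* The number of pilot windows is fixed. Choose $\lambda$ so that (B.1) holds in all of them with probability at least $1-\alpha/4$. In these windows $\epsilon\le Cn^{-1/2}\le C\delta^2$.

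Fix a pilot window and condition on the first half of the sample. Put $d=g-\tilde q$, and let $\Pi_N$ denote projection onto trigonometric polynomials of degree at most $N$. Since $E(\eta_{ik})=\int\chi f_X\,d\,e_k\,du$, the statistic $\hat Q$ is unbiased for
$$Q=\|\Pi_{2m}(\chi f_Xd)\|_2^2\le B\,D(\tilde q). \tag{B.4}$$
If $q$ has degree at most $2m$, then $\tilde qq$ has degree at most $3m$ and $\|\tilde qq\|_2\le2B\|q\|_2$. Hence, by (B.2), the covariance matrix of $\eta_i$ has operator norm at most $Cm^{2\beta}$. Hoeffding's decomposition gives
$$\mathrm{var}(\hat Q)\le C(n^{-1}m^{2\beta}Q+n^{-2}m^{4\beta+1})\le C(\delta^2Q+\delta^4).$$
By Chebyshev's inequality, with probability at least $1-\alpha/4$, in every pilot window,
$$|\hat Q-Q|\le\tfrac12Q+C\delta^2. \tag{B.5}$$
We work on the intersection of the two events.

Consider a pilot window inside the smooth interval. There $\|(1-\Pi_{2m})(\chi g)\|_2\le Cm^{-r_0}$. Since $\tilde q\,\Pi_m\chi$ has degree at most $2m$,
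$$\|(1-\Pi_{2m})(\chi\tilde q)\|_2\le2B\|\chi-\Pi_m\chi\|_2\le Cm^{-r_0}.$$
Both $\|\chi d\|_2^2$ and $\|\chi f_Xd\|_2^2$ are at most $B\,D(\tilde q)$, and $m^{-r_0}\le\delta$. Splitting the inner product at frequency $2m$ therefore gives
$$D(\tilde q)=\langle\chi f_Xd,\chi d\rangle\le\{B\,D(\tilde q)\}^{1/2}(Q^{1/2}+C\delta).$$
Thus $D(\tilde q)\le C\{\max(\hat Q,0)+\delta^2\}$, by (B.5). By (B.1), $\hat S(\sigma^2)\le D(\tilde q)+3\lambda\,\mathrm{pen}(\tilde q)$. Hence $v=\sigma^2$ satisfies the second inequality in (3.1) if $\lambda_2$ is large enough.

In the same window, $v=\sigma^2$ satisfies the first inequality if $\lambda_1$ is large enough. For large $n$ this follows from (B.1) and Lemma B.2 with $s=r_0$, and for the remaining $n$ we take $q=0$ in (B.1). Therefore $\sigma^2$ is admissible, and $\hat v\le\sigma^2$.

Now consider a window in which $\hat v$ satisfies (3.1). By (B.1), $(\sigma^2-\hat v)\mu\le\hat S(\hat v)$, so the first inequality in (3.1) gives (B.3). The second, together with (B.4) and (B.5), gives
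$$\sigma^2-\hat v\le C\{D(\tilde q)+\mathrm{pen}(\tilde q)+\delta^2\}.$$
If $s>r_0$, then $m\ge2\lceil n^{1/(2s+2\beta+1)}\rceil$ for large $n$, and the last assertion follows from (B.1) and Lemma B.2. ∎

### B.2 Proof of Theorem 4.1

Since $nb^{2\beta+1}\ge1$ and $\beta\ge\frac12$, we have $nb\ge n^{1/2}$. We may therefore suppose that $\lambda$ was chosen large enough for (B.1) to hold in the window of $\mathcal J$ with probability at least $1-\alpha/2$. Intersect this event with that of Lemma B.3.

As (B.1) is uniform in $v$, we can put $v=\hat v\le\sigma^2$. This gives
$$(Bb)^{-1}\int_{\mathcal J}(\hat g-g)^2\,dx\le D(\hat q)\le\hat S(\hat v),$$
which, with Markov's inequality, proves (i).

By (B.1) and Lemma B.2,
$$\hat S(\hat v)\le C\{n^{-2s/(2s+2\beta+1)}+\epsilon+\sigma^2-\hat v\},$$
with the logarithmic modification if $s=\beta+\frac12$. To obtain (ii), use (B.3) if $s\le r_0$, and the last part of Lemma B.3 otherwise. If $\hat v=\sigma^2$, Lemma B.3 is not needed. ∎

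### B.3 Proof of Theorem 4.3

By (A1) and (S2), $E(Y^{2k})\le2e\,(2k)!\,B^{2k}$. Hence
$$E\{\Delta^2(\hat F,F_\theta)\}\le n^{-1}\sum_kE(Y^{2k})/w_k\le n^{-1}.$$
By Markov's inequality, $\Delta(\hat F,F_\theta)<(\alpha n)^{-1/2}$ with probability at least $1-\alpha$, which proves (i). On this event, every $\tilde\theta$ appearing in (2.6) satisfies $\Delta(F_\theta,F_{\tilde\theta})\le2(\alpha n)^{-1/2}$. We show that this inequality implies $|\tilde g(x)-g(x)|\le Ch_n^s$.

*Step 1: Local residuals.* Take $T=c_0(\log n)^{1/\gamma}$, with $c_0$ so small that $|\phi_U|\ge cn^{-1/8}$ on $[-T,T]$. Put $p=2\lceil\log T\rceil$, $m=\lceil r\rceil$ and $h=mp/T$, so that $h\asymp h_n$. For $x\in\mathcal I$, define
$$K(z)=\left[\frac{\sin\{(z-x)/h\}}{(z-x)/h}\right]^{mp}.$$
Let $P$ be a polynomial of degree less than $r$ with bounded coefficients. Let $X^*$ have density proportional to $Kf_X$, and put $R=g(X^*)-P(X^*)$. Define $\tilde R$ in the same way from $\tilde\theta$, using the same pair $(x,P)$. Write $\|R\|_p=(E|R|^p)^{1/p}$.

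Put $\varepsilon=T^{-2-r/\kappa}$. For large $n$ we have $K\ge\frac12$ within distance $\varepsilon$ of $x$. Hence both $E\{K(X)\}$ and the probability that $|X^*-x|\le\varepsilon$ are at least $\varepsilon/B$. Our choice of $p$ ensures that $(\varepsilon/B)^{1/p}\ge c$. Since $K(z)^{1/p}|z-x|^s\le h^s$ for $s\le r$,
$$\|R\|_p\le Ch^s\quad\text{if $g$ is smooth of order $s$ at $x$, with polynomial $P$.} \tag{B.6}$$
The same applies to $\tilde R$ and $\tilde g$. By (S3), $\tilde g-P$ varies by at most $C\varepsilon^\kappa\le Ch^r$ within distance $\varepsilon$ of $x$. Therefore, with no further smoothness,
$$|\tilde g(x)-P(x)|\le C\|\tilde R\|_p+Ch^r. \tag{B.7}$$

*Step 2: Matching of moments.* We have $K(z)^{1/p}\{1+|P(z)|\}\le C/(1+|z-x|)$. Hence, for $j\le p$, the function $KP^j$ has $L^2$ norm at most $C^p$. It is entire of exponential type $T$, so its Fourier transform is supported in $[-T,T]$. By (2.2) and the Cauchy–Schwarz inequality, for $j,k\le p$, the expectations of $Y^k(KP^j)(X)$ under $\theta$ and $\tilde\theta$ differ by at most
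$$C^p\,n^{1/8}\,T\,w_p^{1/2}\,\Delta(F_\theta,F_{\tilde\theta})\le n^{-3/8+o(1)}.$$
Expand $\{Y-P(X)\}^j$ and normalise by $E\{K(X)\}$. Since $V$ is independent of $X$, we deduce that
$$R+V\simeq\tilde R+\tilde V. \tag{B.8}$$
Here and below, sums have independent terms, and $\simeq$ means that all moments of order at most $p$ agree to within $n^{-3/8+o(1)}$.

All moments concerned are bounded by $(Cp)^p=n^{o(1)}$, so relations of this type can be added. A common independent summand can also be cancelled. Indeed, solving the binomial expansion recursively multiplies the error by at most $(Cp)^{p^2}=n^{o(1)}$.

*Step 3: Eliminating the regression error.* We use three pairs $(x,P)$:

- index $0$ refers to the point of interest and the polynomial of $g$ there;
- index $1$ refers to a point at which $g$ satisfies (S4), and its polynomial;
- index $2$ refers to a point at which $\tilde g$ satisfies (S4), and its polynomial.

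By (B.6), $\|R_0\|_p\le Ch^s$ and $\|R_1\|_p+\|\tilde R_2\|_p\le Ch^r$.

Add (B.8) for index $i$ to its reverse for index $j$, and cancel $V+\tilde V$. This gives $R_i+\tilde R_j\simeq\tilde R_i+R_j$. Since $p$ is even and $n^{-1/(4p)}=o(h^r)$,
$$\|\tilde R_i+R_j\|_p\le\|R_i\|_p+\|\tilde R_j\|_p+o(h^r). \tag{B.9}$$
Both regression errors have mean zero, so (B.8) implies $|E(R_2)|\le Ch^r$. By Jensen's inequality and (B.9) with $(i,j)=(1,2)$,
$$\|\tilde R_1\|_p\le\|\tilde R_1+R_2\|_p+|E(R_2)|\le Ch^r.$$
Then (B.9) with $(i,j)=(0,1)$ gives
$$\|\tilde R_0\|_p\le\|\tilde R_0+R_1\|_p+\|R_1\|_p\le Ch^s.$$
At the point of interest $P(x)=g(x)$, and so (B.7) completes the proof. ∎

## C Proofs of lower bounds

### C.1 A bound on chi-squared distances

Let $k_0(x)=(1-\cos x)/(\pi x^2)$ and $f_0(x)=\frac12\{k_0(x)+k_0(x-\pi)\}$. This density has Fourier transform supported in $[-1,1]$. It satisfies $f_0\ge c/(1+x^2)$ everywhere and $f_0\ge1/20$ on $[-2,2]$, and it and its derivatives are $O(x^{-2})$.

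For bounded $a$, define $\|a\|_U^2=\int(1+w^2)\{(f_0a)*F_U\}^2(w)\,dw$. By Parseval's identity,
$$\|a\|_U^2\le C\int(|\phi_U|+|\phi_U'|)^2\,\{|\mathcal F(f_0a)|^2+|\mathcal F(xf_0a)|^2\}\,dt. \tag{C.1}$$
In particular, $\|a\|_U\le C\|a\|_\infty$. If $a$ is periodic with no frequency in $(-\omega,\omega)$, then
$$\|a\|_U\le C\|a\|_\infty\sup_{|t|\ge\omega-1}\{|\phi_U(t)|+|\phi_U'(t)|\}. \tag{C.2}$$

In every model below, $\frac12f_0\le f_X\le\frac32f_0$ and $Y=Y_0+Z$, where $|Y_0|\le1$ and $Z$ is an independent standard normal variable with density $\varphi$. The density $p$ of $(W,Y)$ then satisfies $p(w,y)\ge c\,(1+w^2)^{-1}\varphi(|y|+1)$. The difference of two such densities has the form
$$d(w,y)=\sum_{k\ge0}\{(f_0a_k)*F_U\}(w)\,H_k(y)\varphi(y)/k!.$$
Here $H_k$ is the $k$th Hermite polynomial, and $a_k(x)$ is the difference between the two values of $\{f_X(x)/f_0(x)\}E(Y_0^k\mid X=x)$. Cauchy's estimate, applied to $e^{zy-z^2/2}$ on $|z|=2$, gives $|H_k(y)|/k!\le2^{-k}e^{2|y|+2}$. Hence, for any function $d$ of this form,
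$$\Big(\int d^2/p\Big)^{1/2}\le C\sum_{k\ge0}2^{-k}\|a_k\|_U. \tag{C.3}$$
Recall that if the chi-squared distance for one observation is at most $x/n$, then that for $n$ observations is at most $e^x-1$.

### C.2 Proof of Theorem 4.2

Let $J\ge\beta$ be an integer, and define signs $t_i$ by $\sum_{i<2^J}t_iz^i=\prod_{l=0}^{J-1}(1-z^{2^l})$. Let $\psi_0$ be infinitely differentiable and supported in $(0,1)$, with $0\le\psi_0\le1$ and $\psi_0=1$ on an interval of length $0.95$. Put
$$\psi(u)=\sum_it_i\,\psi_0(2^Ju-i),\qquad\psi_{j,h}(x)=\psi(x/h-j).$$
For every odd $k$, the moments of $\psi^k$ of order less than $J$ vanish. We claim that, uniformly in odd $k$ and $h\le1$,
$$\Big\|\sum_jc_j\psi_{j,h}^k\Big\|_U^2\le Ch^{2\beta+1}\sum_j\frac{c_j^2}{1+j^2h^2}. \tag{C.4}$$

To see this, write $a=\sum_jc_j\psi_{j,h}^k=h^JA^{(J)}$, where $|A|\le|c_j|$ on $[jh,(j+1)h]$. Put $\Gamma^2=h\sum_jc_j^2/(1+j^2h^2)$. If $w$ is $f_0$ or $xf_0$, then $w$ and its derivatives are $O\{(1+|x|)^{-1}\}$. Thus $\|wa\|_2\le C\Gamma$ and, by integration by parts, $\|wa\|_{H^{-J}}\le Ch^J\Gamma$. Interpolation gives $\|wa\|_{H^{-\beta}}\le Ch^\beta\Gamma$, and (C.4) follows from (C.1) and (O3).

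Suppose that a band has property (a), and property (b) with $c\rho_n(s)$ replaced by a number $t$. We bound $t$ from below. Throughout, $f_X=f_0$ and $g_\tau=a\sum_j\tau_j\psi_{j,h}$, where $a$ now denotes an amplitude and the $\tau_j$ are signs. The constant $c_1>0$ is taken sufficiently small. In each construction, $|g_\tau|=a$ on at least $90\%$ of $\mathcal J$ for large $n$.

*Step 1: The first term of (4.1).* Take $h=n^{-1/(2s+2\beta+1)}$, $a=c_1h^s$ and $V=Z$, and use only the bumps contained in $\mathcal J$. Then $g_\tau\in\mathcal C^s(B)$, and (O2) holds because $g_\tau$ vanishes outside $\mathcal J$.

By (C.3) and (C.4), changing one sign gives a chi-squared distance at most $Ca^2h^{2\beta+1}=Cc_1^2/n$. The total variation distance for $n$ observations is therefore at most $0.1$. If the signs are independent and uniform, the midpoint of the band fails to have the sign of $g_\tau(x)$ with probability at least $0.45$, at each $x$ where $|g_\tau(x)|=a$. The expected proportion of $\mathcal J$ at which such a failure occurs thus exceeds $0.4$.

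A failure requires that the band miss $g_\tau(x)$ or have width at least $2a$ at $x$. If $t\le a/50$, then by (a) and (b) the expected proportion is at most $0.2+0.1+0.01$. Hence $t>a/50$.

*Step 2: Comparison with the zero curve.* Suppose that the law of the sample under some triple with $g\equiv0$ is within $0.1$, in total variation, of a mixture of laws in the model with curves $g_\tau$. Then, with positive probability, the band has average width at most $t$, contains $0$ on $90\%$ of $\mathcal J$, and contains some $g_\tau$ on $90\%$ of $\mathcal J$. Its width is then at least $a$ on $70\%$ of $\mathcal J$, so that $t\ge0.7a$.

*Step 3: The bound $n^{-1/4}$.* Take $a=c_1n^{-1/4}$ and $h=n^{-1/(4\beta)}$, with bumps in $\mathcal J$ only. Compare any one $g_\tau$ with $g\equiv0$, taking $V=Z$ in both cases. By (C.4), $\|g_\tau\|_U\le Cah^\beta$, while $\|g_\tau^k\|_U\le Ca^k$ for $k\ge2$. The chi-squared distance is therefore at most $C(ah^\beta+a^2)^2\le Cc_1^2/n$, and Step 2 gives $t\ge cn^{-1/4}$.

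Together with Step 1, this proves the main assertion for $r\ge\beta+\frac14$, and also (ii).

*Step 4: The second term of (4.1), for $\frac14\le r\le\beta+\frac14$.* We combine the mixture method (Ingster and Suslina, 2003) with the device of disguising a rough mean as noise, used for variance estimation by Wang et al. (2008).

Take $h=n^{-2/(4r+4\beta+1)}$ and $a=c_1h^r$, and use all $j\in\mathbb Z$. Then $g_\tau\in\mathcal C^r(B)$ on the line. Let $p_\tau$ be the density of $(W,Y)$ when $g=g_\tau$ and $V=Z$. Let $p_0$ be the density when $g\equiv0$ and $V=Z+a\varsigma\psi(\Phi)$, where $\varsigma$ is a random sign, $\Phi$ is uniform on $[0,1]$, and $Z,\varsigma,\Phi$ are independent.

Since the bumps have disjoint supports, $p_\tau=\bar p+\sum_j\tau_jd_j$, where $\bar p$ is the average of $p_\tau$ over independent uniform signs and $\sum_j|d_j|\le\bar p$. For $\bar p-p_0$, the functions $a_k$ vanish unless $k\ge2$ is even, and they then have period $h$ and mean zero. By (C.2) and (C.3), the chi-squared distance between $\bar p$ and $p_0$ is at most $Ca^4h^{2\beta}$. This is at most $Cc_1^4/n$, because $r\ge\frac14$.

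Let $G_{jj'}=\int d_jd_{j'}/\bar p$. By (C.3) and (C.4), the nonnegative definite matrix $G$ is dominated by the diagonal matrix with entries $Ca^2h^{2\beta+1}/(1+j^2h^2)$. Hence
$$n^2\,\mathrm{tr}(G^2)\le Cn^2a^4h^{4\beta+1}=Cc_1^4.$$
Let $\tau'$ be an independent copy of $\tau$. One plus the chi-squared distance of $E_\tau(p_\tau^{\otimes n})$ from $\bar p^{\otimes n}$ equals
$$E(1+\tau^{\mathrm T}G\tau')^n\le E\exp(n\,\tau^{\mathrm T}G\tau')\le\det(I-n^2G^2)^{-1/2}\le\exp(Cc_1^4).$$
The middle inequality follows by using $\cosh x\le e^{x^2/2}$ twice, to replace the signs by standard normal variables. Passage from finite to infinite matrices is justified by $\sum_{j,j'}|G_{jj'}|\le1$.

Step 2 now gives $t\ge cn^{-2r/(4r+4\beta+1)}$, completing the proof of the main assertion. If $s\ge r$, all curves in Steps 1 and 4 lie in $\mathcal C^r(B)$ on the line, which proves (i).

*Step 5: Proof of (iii).* Take $a=1$, $h=n^{-2}$ and $\tau_j=1$ for all $j\in\mathbb Z$. Compare $g=g_\tau$, $V=Z$ with $g\equiv0$, $V=Z+\psi(\Phi)$. Every $a_k$ has period $h$ and mean zero, so the chi-squared distance is at most $Ch^{2\beta}=o(1/n)$. Step 2 gives $t\ge0.7$. ∎

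### C.3 Proof of Theorem 4.4

Let $N=\lceil C_0(\log n)^{1/\gamma}\rceil$, with $C_0$ so large that the supremum in (C.2) is $O(n^{-1})$ when $\omega=N$. Suppose that two triples give uniformly bounded periodic functions $a_k$ with no frequency in $(-N,N)$. By (C.2) and (C.3), the total variation distance between the laws of the two samples tends to zero. Under either triple, the interval then contains both values of $g(0)$ with probability at least $1-2\alpha-o(1)$. It remains to construct such pairs.

For (ii), compare $g\equiv0$, $V=Z+a\cos(2\pi\Phi)$ with $\tilde g(x)=a\cos(Nx)$, $\tilde V=Z$, where $a=cN^{-r}$ and both designs are $f_0$. For (iii), use $a=cN^{-\kappa}$ instead.

For (i), put $h=c_1N^{-1}\log N$ and $\mathcal E=\{z:h\le|z|\le\frac12\}$. Divide each component of $\mathcal E$ into pieces of equal length $\eta\in[N^{-2}/100,N^{-2}/50]$, their number being a multiple of three. Let $G$ vanish outside $\mathcal E$. On successive pieces, let it rise linearly from $0$ to $1$, fall linearly to $0$, and remain at $0$. Put $\varepsilon=h^{s/\kappa}$ and
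$$\tilde G(z)=G(z)+\max(1-|z|/\varepsilon,0).$$
We hide the additional spike by perturbing the design on $\mathcal E$.

Let $P$ be a polynomial of degree at most $N$. Write $P(z)=P_0(z^2)+zP_1(z^2)$, and apply to $P_0$ and $P_1$ Chebyshev's bound on the growth of polynomials outside $[h^2,\frac14]$. This gives
$$\sup_{|z|\le h}|P(z)|\le2e^{CNh}\sup_{\mathcal E}|P|.$$
By Markov's inequality for polynomials, $|P'|\le8N^2\sup_{\mathcal E}|P|$ on $\mathcal E$. Hence $\sup_{\mathcal E}|P|$ is at most twice the sum of $|P|$ over any set containing one point from each group of three pieces.

Now let $F(z,y)$ be a polynomial of degree at most $N$ in $z$, and of any degree in $y$. Apply these bounds to $F(\cdot,y)$, using the points of the rising pieces at which $G=y$, and integrate over $y$. Apply them also to $F(\cdot,0)$, averaging over points in the flat pieces. We obtain
$$\int_0^1\sup_{|z|\le h}|F(z,y)|\,dy+\sup_{|z|\le h}|F(z,0)|\le CN^2e^{CNh}\int_{\mathcal E}|F\{z,G(z)\}|\,dz.$$
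With $d\nu=(1-z^2)^{-1/2}dz$ on $(-1,1)$, it follows that
$$\Big|\int[F\{z,\tilde G(z)\}-F\{z,G(z)\}]\,d\nu\Big|\le C\varepsilon N^2e^{CNh}\int_{\mathcal E}|F\{z,G(z)\}|\,d\nu.$$
Since $s>2\kappa$, the factor $C\varepsilon N^2e^{CNh}$ tends to zero if $c_1$ is small. By the Hahn–Banach theorem in $L^1(\mathcal E,\nu)$, and because $\tilde G=G$ on $\mathcal E$, there is a function $\vartheta$ supported on $\mathcal E$, with $|\vartheta|\le\frac12$, such that for all these $F$,
$$\int F\{z,\tilde G(z)\}\{1+\vartheta(z)\}\,d\nu=\int F\{z,G(z)\}\,d\nu. \tag{C.5}$$

Take $V=\tilde V=Z$, and
$$g(x)=h^sG(\sin x),\quad f_X=f_0,\qquad\tilde g(x)=h^s\tilde G(\sin x),\quad\tilde f_X(x)=f_0(x)\{1+\vartheta(\sin x)\}.$$
Each $a_k$ is a function of $\sin x$, and by (C.5) it is orthogonal over a period to all polynomials of degree at most $N$ in $\sin x$. The average of $e^{ijx}$ and $e^{ij(\pi-x)}$ is such a polynomial when $|j|\le N$. Hence $a_k$ has no frequency in $[-N,N]$. The case $k=0$ shows that $\tilde f_X$ integrates to one, and (A2) holds because $B\ge40$.

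Both curves satisfy (S3), since their Hölder constants are at most $h^s(\eta^{-\kappa}+\varepsilon^{-\kappa})=1+o(1)$. Both vanish on $[0.6,1.4]$ and are bounded by $h^s$, so for large $n$ they satisfy (S4) at $x=1$. Finally, $|g(x)|\le|x|^s$ for all $x$, whereas $\tilde g(0)-g(0)=h^s\ge c\,h_n^s$. ∎
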